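# Single module identifiability in linear dynamic networks: a short proof and a minimum-phase condition for noise excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Cheng and Van den Hof gave a graphical condition for generic identifiability of a module in a partially excited and partially measured network. We give a short, self-contained proof of their theorem, allowing loops and known modules under their assumptions of independent parameters and structural rank. The disconnecting set yields one scalar equation for the module, valid for every model, and the disjoint paths make its coefficient generically nonzero. This proves identifiability from the transfer matrix between external and measured signals. When noise is used as excitation, the noise part of that matrix must first be recovered from a spectrum. The original proof tacitly takes this part to be minimum phase. We state that condition, prove the recovery under it and the original noise assumptions, and show by a counterexample that it cannot be omitted. The same argument covers the three companion theorems on unmeasured inputs and outputs.

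**Index Terms.** System identification, dynamic networks, generic identifiability, disconnecting sets.

## I. Introduction

A linear dynamic network is a directed graph whose vertices are signals and whose edges are transfer functions, called modules [2], [3]. Before a module is estimated, one needs to know whether the available signals determine it. Global identifiability asks this for every model in a model set [4], and generic identifiability for almost every model [5].

Graphical tests for generic identifiability were first obtained when all vertices are excited [5] or all are measured [6]. They rest on the relation between generic rank and vertex disjoint paths, which goes back to [7]. Partial excitation combined with partial measurement was studied in [8], and later for acyclic networks in [9] and by algebraic methods in [10]. For a single module in a general topology, Shi, Cheng and Van den Hof [1] obtained purely graphical sufficient conditions that allow known modules and excitation by noise. Their main result is [1, Theorem 2].

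The proof in [1] factors two transfer matrices through a disconnecting set. It then shows that one factor has a left inverse, by applying a generic rank theorem to an auxiliary network. A second use of the rank theorem and a uniqueness lemma isolate the module in a linear system. The case where the disconnecting set contains the module's output is treated separately. The factorization, the rank theorem and the uniqueness lemma are imported from [6].

In this paper we use the fact that a disconnecting set of $d$ vertices transmits at most $d$ independent signals. A determinant of order $d+1$ therefore vanishes, and this is a scalar linear equation for the module. No left inverse, auxiliary network or case distinction is needed. The equation holds for every model, so non-generic competing models need no separate attention. The two supporting lemmas are proved in full, without Menger's theorem or a path expansion of determinants.

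One hypothesis has to be made explicit. To use noise as excitation, [1, Proposition 1] appeals to uniqueness of a spectral factor, which requires that factor to be minimum phase. The listed assumptions of [1] do not imply this, and we show that [1, Theorem 2] is false without it. We prove the theorem with this condition and no other addition. The condition is not needed for identifiability from the transfer matrix, or when only measured excitation is used.

The ingredients have the following sources. Identifying an edge as a ratio of minors is the method of Weihs *et al.* [11, Theorems 3.5 and 3.8] for covariance matrices of structural equation models. Those theorems exclude loops through the head of the edge, which are allowed here. Our two lemmas are versions of known rank facts [5]–[7]. The vertex partition in the first follows [5], and the passage to the system matrix in the second follows [7] (see also [10]). Matching arguments for matrices with both fixed and free entries are classical [12].

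Section II gives the setting and Section III treats noise excitation. Section IV contains the main theorem and the counterexample, and Section V the other measurement schemes. Proofs are in the appendix.

## II. Preliminaries and problem formulation

### A. Dynamic networks

The internal signals $\mathcal W=\{w_1,\dots,w_L\}$ are divided into measured signals $\mathcal C$, listed first, and unmeasured signals $\mathcal Z$. We use the model structure of [1, Definition 3]:

$$
w=G(q)w+X(q)\begin{bmatrix}r\\ e\end{bmatrix},\qquad X=\begin{bmatrix}R&\begin{bmatrix}H\\0\end{bmatrix}\end{bmatrix}. \tag{1}
$$

Here $q^{-1}$ is the delay operator, $r$ is the measured excitation, and $R$ is a fixed selection of columns of the identity. The white noise $e$ has $|\mathcal C|$ components and covariance $\Lambda\succeq0$. The components of $r$ and $e$ form the set $\mathcal X$ of external signals. Assumptions are numbered as in [1].

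**Assumption 1.** The matrix $G$ is proper and stable with zero diagonal, and $(I-G)^{-1}$ is stable. All principal minors of $I-G(\infty)$ are nonzero. The matrix $H$ is stable, $H(\infty)=I$, and $\det H(z)\ne0$ for $|z|>1$.

With rows and columns indexed by $\mathcal V=\mathcal W\cup\mathcal X$, put

$$
\Gamma=\begin{bmatrix}G&X\\0&0\end{bmatrix},\qquad
T=(I-\Gamma)^{-1}=\begin{bmatrix}(I-G)^{-1}&(I-G)^{-1}X\\0&I\end{bmatrix}.
$$

We write $T_{\mathcal{BA}}$ for the submatrix with rows $\mathcal B$ and columns $\mathcal A$, and abbreviate $\{w_k\}$ to $k$ in subscripts. The transfer matrix from $e$ to $w_{\mathcal C}$ and the measured noise spectrum are

$$
F=T_{\mathcal{CC}}H,\qquad \Phi=F\Lambda F^\star,
$$

where $\star$ is the conjugate transpose on the unit circle. Thus $T_{\mathcal{CX}}=[\,T_{\mathcal{CW}}R\ \ F\,]$.

**Assumption 2.** The spectrum $\Phi$ is nonsingular at almost every frequency.

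### B. Model sets and identifiability

A model set $\mathcal M$ consists of models (1) indexed by $\theta\in\Theta\subseteq\mathbb R^n$, with entries rational in $(q,\theta)$. Assumptions on $\mathcal M$ apply to all its models. An entry is *known* if it does not depend on $\theta$, and *unknown* otherwise.

**Assumption 3.** Different unknown entries of $G$ and $H$ depend on disjoint groups of parameters.

**Assumption 4.** Either (a) $G$ is strictly proper for all $\theta$, or (b) for all $\theta$, $\Lambda$ is diagonal and $G(\infty)$ is lower triangular in one fixed ordering of $\mathcal W$.

**Assumption 5.** Each submatrix of $[\,G-I\ \ X\,]$ with only known entries has the largest rank that its zero pattern permits.

**Definition 1.** The module $G_{ji}$ is *generically identifiable from* an object $Y(\theta)$ if, for Lebesgue almost all $\theta_0\in\Theta$ and all $\theta_1\in\Theta$,

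$$
Y(\theta_0)=Y(\theta_1)\ \Longrightarrow\ G_{ji}(q,\theta_0)=G_{ji}(q,\theta_1).
$$

Identifiability *from $(w_{\mathcal C},r)$* refers to $Y=(T_{\mathcal{CW}}R,\Phi)$.

The problem is to guarantee this property from the network topology. We take $G_{ji}$ to be unknown, since otherwise there is nothing to prove.

### C. Notations and definitions

The graph of $\mathcal M$ has vertex set $\mathcal V$, with an edge from $u$ to $v$ whenever $\Gamma_{vu}$ is not identically zero. A single vertex counts as a path. The largest number of vertex disjoint paths from $\mathcal A$ to $\mathcal B$ is $b_{\mathcal A\to\mathcal B}$. A set $\mathcal D$ *disconnects* $\mathcal A$ from $\mathcal B$ if every path from $\mathcal A$ to $\mathcal B$ meets it, possibly at an endpoint.

Three sets are attached to the output $w_j$:

- $\mathcal X_j$ contains the external signals with no unknown edge to $w_j$.
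- $\mathcal K_j^-$ contains the measured internal signals with a known edge to $w_j$.
- $\mathcal N_j^-$ contains the other internal in-neighbors of $w_j$, including $w_i$.

Ranks are taken over the field of rational functions. We use Jacobi's identity [13, Sec. 0.8.4]: if $M$ is invertible and $|\mathcal A|=|\mathcal B|$, then

$$
\det (M^{-1})_{\mathcal{BA}}=\pm\det M_{\mathcal A^c\mathcal B^c}/\det M. \tag{2}
$$

Here $c$ denotes the complement, and an empty determinant equals one.

## III. Noise signals as excitation

Noise can serve as excitation when $\Phi$ determines $F$. By (2),

$$
\det F=\det H\,\frac{\det(I-G_{\mathcal{ZZ}})}{\det(I-G)}. \tag{3}
$$

Under Assumption 1, $F$ is therefore minimum phase throughout $\mathcal M$ exactly when

$$
\det\big(I-G_{\mathcal{ZZ}}(z,\theta)\big)\neq0\quad\text{for all } |z|>1,\ \theta\in\Theta. \tag{MP}
$$

This holds if the unmeasured subnetwork is stable on its own. In particular, it holds if every loop contains a measured vertex.

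**Proposition 1.** *Under Assumptions 1, 2, 4 and (MP), two models in $\mathcal M$ with the same $\Phi$ have the same $F$. Hence $(T_{\mathcal{CW}}R,\Phi)$ determines $T_{\mathcal{CX}}$.*

This is the classical uniqueness of spectral factors [14]. Its short proof is included for completeness.

## IV. Sufficient conditions: measured input and output

We need one fact about disconnecting sets and one about paths.

**Lemma 1.** *Under Assumption 1, if $\mathcal D$ disconnects $\mathcal A$ from $\mathcal B$, then $\operatorname{rank}T_{\mathcal{BA}}\le|\mathcal D|$ for every $\theta$.*

**Lemma 2.** *Under Assumptions 1, 3 and 5, let $\mathcal A\subseteq\mathcal V$ and $\mathcal B\subseteq\mathcal W$ satisfy $|\mathcal A|=|\mathcal B|=b_{\mathcal A\to\mathcal B}$. Then $\det T_{\mathcal{BA}}\ne0$ for almost all $\theta$.*

Let $\bar{\mathcal X}\subseteq\mathcal X_j$ and $\mathcal N=\mathcal N_j^-\setminus\{w_i\}$. Row $j$ of $(I-\Gamma)T=I$ gives

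$$
p-G_{ji}T_{i\bar{\mathcal X}}=G_{j\mathcal N}T_{\mathcal N\bar{\mathcal X}},\qquad
p\triangleq T_{j\bar{\mathcal X}}-X_{j\bar{\mathcal X}}-G_{j\mathcal K_j^-}T_{\mathcal K_j^-\bar{\mathcal X}}. \tag{4}
$$

If $w_j$ is measured, the row $p$ is determined by $T_{\mathcal C\bar{\mathcal X}}$ and known entries. The term $G_{j\mathcal N}T_{\mathcal N\bar{\mathcal X}}$ is unavailable, but Lemma 1 lets a determinant eliminate it.

**Theorem 1.** *Let $\mathcal M$ satisfy Assumptions 1, 3 and 5. Let $\bar{\mathcal X}\subseteq\mathcal X_j$ and $\bar{\mathcal C}\subseteq\mathcal C\setminus\{w_i\}$, and let $\mathcal D$ disconnect $\bar{\mathcal X}$ from $(\mathcal N_j^-\setminus\{w_i\})\cup\bar{\mathcal C}$. Suppose that*

1. $b_{\bar{\mathcal X}\to\{w_i\}\cup\mathcal D}=|\mathcal D|+1$;
2. $b_{\mathcal D\to\bar{\mathcal C}}=|\mathcal D|$;
3. $w_i,w_j\in\mathcal C$.

*Then $G_{ji}$ is generically identifiable from $T_{\mathcal C\bar{\mathcal X}}$. It is generically identifiable from $(w_{\mathcal C},r)$ if $\bar{\mathcal X}$ contains no noise signal, or if Assumptions 2, 4 and (MP) hold.*

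The graphical conditions are exactly those of [1, Theorem 2]. The proof reduces $\bar{\mathcal X}$ and $\bar{\mathcal C}$ to $|\mathcal D|+1$ and $|\mathcal D|$ elements. It then shows that every model satisfies

$$
G_{ji}\,\det\begin{bmatrix}T_{i\bar{\mathcal X}}\\T_{\bar{\mathcal C}\bar{\mathcal X}}\end{bmatrix}
=\det\begin{bmatrix}p\\T_{\bar{\mathcal C}\bar{\mathcal X}}\end{bmatrix}, \tag{5}
$$

and that the determinant on the left is generically nonzero.

**Example 1.** Let the unknown modules be $G_{21},G_{41},G_{24},G_{34}$, with all others zero. Only $w_4$ is unmeasured, and $\bar{\mathcal X}$ consists of two $r$ signals entering at $w_1$ and $w_4$. For the target $G_{21}$, take $\mathcal D=\{w_4\}$ and $\bar{\mathcal C}=\{w_3\}$. Then

$$
T_{1\bar{\mathcal X}}=[\,1\ \ 0\,],\qquad T_{3\bar{\mathcal X}}=G_{34}[\,G_{41}\ \ 1\,],\qquad p=[\,G_{21}+G_{24}G_{41}\ \ \ G_{24}\,].
$$

The determinants in (5) are $G_{34}$ and $G_{21}G_{34}$, so the parallel path through $w_4$ cancels.

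Condition (MP) cannot be deleted from the last assertion of Theorem 1.

**Proposition 2.** *There is a model set with five internal signals and open $\Theta$ that satisfies Assumptions 1–5 and the graphical conditions of Theorem 1 for $G_{21}$, but in which $G_{21}$ is not generically identifiable from $(w_{\mathcal C},r)$.*

## V. Sufficient conditions: unmeasured input or output

Call $w_k$ *directly excited* if an external signal $x$ of out-degree one has a known edge to it. Then $T_{\mathcal Ck}=T_{\mathcal Cx}/X_{kx}$ is determined by $T_{\mathcal{CX}}$. Let $\mathcal K_i^+$ contain the directly excited vertices to which $w_i$ has a known edge, and let $\mathcal N_i^+$ contain the other out-neighbors of $w_i$.

**Theorem 2.** *Under Assumptions 1, 3 and 5, $G_{ji}$ is generically identifiable from $T_{\mathcal{CX}}$ in each case below. If Assumptions 2, 4 and (MP) also hold, it is generically identifiable from $(w_{\mathcal C},r)$.*

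*(a) The graphical conditions of Theorem 1 hold, except that $w_i$ is unmeasured. In addition, $\mathcal D$ disconnects $\bar{\mathcal X}$ from the internal in-neighbors of $w_i$.*

*(b) Both $w_i$ and $w_j$ are directly excited. For some $\bar{\mathcal X}\subseteq\mathcal X$ and $\bar{\mathcal C}\subseteq\mathcal C$, a set $\mathcal D$ disconnects $(\mathcal N_i^+\setminus\{w_j\})\cup\bar{\mathcal X}$ from $\bar{\mathcal C}$, with $b_{\bar{\mathcal X}\to\mathcal D}=|\mathcal D|$ and $b_{\{w_j\}\cup\mathcal D\to\bar{\mathcal C}}=|\mathcal D|+1$.*

*(c) The conditions of (b) hold, except that $w_i$ need not be directly excited. In addition, $\mathcal D$ disconnects $\{w_i\}$ from $\bar{\mathcal C}$.*

These cases include the graphical conditions of Theorems 4, 3 and 5 of [1], respectively. In case (a), our $\bar{\mathcal X}$ is the set written there as $\bar{\mathcal X}\cup\{x_i\}$.

## VI. Conclusion

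The four graphical criteria of [1] follow from the scalar identity (5) and its transpose. With independent parameters and the structural rank assumption on known entries, they give generic identifiability from the transfer matrix $T_{\mathcal{CX}}$. To recover the noise columns of that matrix from a spectrum, we used Assumptions 2 and 4 together with (MP). Proposition 2 shows that the main criterion can fail without (MP).

## Appendix

### Proof of Proposition 1

Let $F_0\Lambda_0F_0^\star=F_1\Lambda_1F_1^\star$. Assumption 2 gives $\Lambda_0,\Lambda_1\succ0$. By (3) and (MP), neither $Q=F_0^{-1}F_1$ nor its inverse has a pole in $1<|z|\le\infty$. The identity $Q(z)\Lambda_1Q(1/z)^\top=\Lambda_0$ bounds $Q$ on the unit circle. Written as $Q(z)=\Lambda_0Q(1/z)^{-\top}\Lambda_1^{-1}$, it also excludes poles in $|z|<1$. Hence $Q$ is the constant $F_0(\infty)^{-1}F_1(\infty)$.

Under Assumption 4(a), this constant is $I$. Under Assumption 4(b), it is unit lower triangular in the fixed ordering. Then $Q\Lambda_1=\Lambda_0Q^{-\top}$ is both lower and upper triangular, so again $Q=I$. ∎

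### Proof of Lemma 1

Let $\mathcal U$ be the set of vertices outside $\mathcal D$ that cannot be reached from $\mathcal A$ without meeting $\mathcal D$. Then $\mathcal U\cap\mathcal A=\emptyset$, and $\mathcal U\cup\mathcal D$ contains $\mathcal B$ and all in-neighbors of $\mathcal U$. Rows $\mathcal U$ and columns $\mathcal A$ of $(I-\Gamma)T=I$ therefore read

$$
(I-\Gamma_{\mathcal{UU}})T_{\mathcal{UA}}=\Gamma_{\mathcal{UD}}T_{\mathcal{DA}}.
$$

The determinant of $I-\Gamma_{\mathcal{UU}}$ is a principal minor of $I-G$, which is nonzero by Assumption 1. So every row of $T_{\mathcal{BA}}$ lies in the row space of $T_{\mathcal{DA}}$. ∎

### Proof of Lemma 2

Delete the external vertices outside $\mathcal A$, which affects neither $T_{\mathcal{BA}}$ nor the paths. Then $S=(\Gamma-I)_{\mathcal A^c\mathcal B^c}$ is a submatrix of $[\,G-I\ \ X\,]$. By (2), it suffices to show that $\det S$ is a nonzero rational function of $(q,\theta)$, because such a function vanishes identically in $q$ only on a null set of $\theta$.

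Fix $|\mathcal A|$ disjoint paths from $\mathcal A$ to $\mathcal B$. Map each vertex of $\mathcal A^c$ to its predecessor if it lies on one of these paths, and to itself otherwise. This is a bijection onto $\mathcal B^c$. It selects a *transversal* of $S$, that is, one entry in each row and column, none identically zero.

We show by induction on the order that every square submatrix $S$ of $[\,G-I\ \ X\,]$ with a transversal has $\det S\not\equiv0$. If all entries are known, this is Assumption 5. Otherwise, permute the columns to put the transversal on the diagonal, and pick an unknown entry $S_{kl}$. Draw an arrow $m\to n$ whenever $S_{mn}\not\equiv0$, and let $J$ be the set of indices reachable from $l$, including $l$.

- If $k\notin J$, then $S$ is block triangular with respect to $J$ and $J^c$. Both diagonal blocks are smaller and have transversals, so induction applies.
- If $k\in J$, take a path from $l$ to $k$. Its entries and the diagonal entries off the path form a transversal of $S$ without row $k$ and column $l$. By induction, the cofactor $\alpha$ of $S_{kl}$ is nonzero. By Assumption 3, $\det S=\alpha S_{kl}+\gamma$ with $\alpha$ and $\gamma$ free of the parameters of $S_{kl}$. Since $S_{kl}$ does depend on them, $\det S\not\equiv0$. ∎

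### Proof of Theorem 1

Put $d=|\mathcal D|$, and take the two families of disjoint paths given by conditions 1 and 2. Each vertex of $\mathcal D$ ends a path of the first family and starts a path of the second, so it occurs nowhere else in either. The families share no vertex outside $\mathcal D$, since switching paths there would lead from $\bar{\mathcal X}$ to $\bar{\mathcal C}$ without meeting $\mathcal D$. Joining them at $\mathcal D$ gives $d+1$ disjoint paths from $\bar{\mathcal X}$, one ending at $w_i$ and $d$ ending in $\bar{\mathcal C}$.

Keep only the starting vertices of these paths in $\bar{\mathcal X}$, and only their ending vertices in $\bar{\mathcal C}$. The set $\mathcal D$ is still disconnecting. By Lemma 2, the determinant $\Delta$ on the left of (5) is nonzero for almost all $\theta$.

For every $\theta$, Lemma 1 places the rows of $T_{(\mathcal N\cup\bar{\mathcal C})\bar{\mathcal X}}$ in a space of dimension at most $d$. By (4), this space contains $p-G_{ji}T_{i\bar{\mathcal X}}$. That row and the $d$ rows of $T_{\bar{\mathcal C}\bar{\mathcal X}}$ are therefore dependent, so their determinant vanishes. By linearity in the first row, this is (5).

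Both determinants in (5) are determined by $T_{\mathcal C\bar{\mathcal X}}$ and known entries. Hence, if $\Delta(\theta_0)\ne0$, every model with the same $T_{\mathcal C\bar{\mathcal X}}$ has the same $G_{ji}$.

For the last assertion, $T_{\mathcal C\bar{\mathcal X}}$ is a submatrix of $T_{\mathcal{CW}}R$ if $\bar{\mathcal X}$ contains no noise signal. In the other case, Proposition 1 applies. ∎

### Proof of Proposition 2

*The model set.* Put $\zeta=q^{-2}$ and $\mathcal C=\{w_1,w_2,w_3\}$, take no $r$ signals, and let

$$
\begin{aligned}
w_1&=e_1,\\
w_2&=\zeta A_{21}w_1+e_2+\zeta(A_{22}e_2+A_{23}e_3),\\
w_3&=q^{-1}w_4+e_3+\zeta(A_{31}e_1+A_{32}e_2+A_{33}e_3),\\
w_4&=q^{-1}(g_1w_1+g_2w_2+g_3w_3+aw_5),\\
w_5&=q^{-1}w_4.
\end{aligned}
$$

The parameters are $a,g_1,g_2,g_3$, the covariance $\Lambda$, and a real $3\times3$ matrix $A$ with zero first row. Let $\Theta$ be the open set where $\Lambda\succ0$, $|a+g_3|<1$, and $A$ has spectral radius below one.

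The matrix $G$ is strictly proper, $\det H=\det(I+\zeta A)$, and $\det(I-G)=\delta\triangleq1-(a+g_3)\zeta$. Assumptions 1–4 follow.

The known nonzero entries of $[\,G-I\ \ X\,]$ are the diagonal of $G-I$ and $G_{34},G_{54},H_{11}$. Viewed as edges between rows and columns, they form a forest. A known square submatrix thus has at most one transversal, which gives Assumption 5.

The graphical conditions hold for $G_{21}=\zeta A_{21}$ with $\bar{\mathcal X}=\{e_1\}$ and $\mathcal D=\bar{\mathcal C}=\emptyset$.

Below, a single subscript on a matrix denotes a row. Eliminating $w_4$ and $w_5$ gives $F=\operatorname{diag}(1,1,1/\delta)N(\zeta)$, where

$$
N_1=[\,1\ 0\ 0\,],\quad N_2=(I+\zeta A)_2,\quad N_3=\zeta(g_1N_1+g_2N_2)+(1-a\zeta)(I+\zeta A)_3. \tag{6}
$$

In particular, $\det N=(1-a\zeta)\det(I+\zeta A)$.

*A second spectral factor.* Let $\theta_0$ range over a small neighborhood of the point

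$$
a=2,\quad (g_1,g_2,g_3)=(0,0,-2),\quad
A=\begin{bmatrix}0&0&0\\0&0&2\\0&0&0\end{bmatrix},\quad
\Lambda=\begin{bmatrix}1&0&-1\\0&1&0\\-1&0&2\end{bmatrix}.
$$

The vector $v=[\,0,\ -A_{23},\ a+A_{22}\,]^\top$ satisfies $N(1/a)v=0$. We reflect this zero in the unit circle by a Blaschke factor, a standard device [15]. Put

$$
P=\frac{vv^\top\Lambda^{-1}}{v^\top\Lambda^{-1}v},\qquad
\beta=\frac{1-\zeta/a}{1-a\zeta},\qquad
\Lambda'=(I-P+a^2P)\Lambda,
$$

$$
N'=N(I-P+\beta P)=N+(a-1/a)\,\zeta\,\frac{NP}{1-a\zeta}.
$$

We have $P^2=P$ and $P\Lambda=\Lambda P^\top\succeq0$, and $|a\beta|=1$ on the unit circle. Hence $\Lambda'\succ0$ and $N'\Lambda'N'^\star=N\Lambda N^\star$.

Since $NP$ vanishes at $\zeta=1/a$, the matrix $N'$ is polynomial, with $N'(0)=I$ and row degrees at most $0,1,2$. Since $P$ has rank one,

$$
\det N'=\beta\det N=(1-\zeta/a)\det(I+\zeta A). \tag{7}
$$

*The second factor belongs to the model set.* The second row of $N'$ is $[\,0\ 1\ 0\,]+\zeta A_2'$, where $A_2'=A_2+(a-1/a)P_2$. At the chosen point, $A_2'=[-\tfrac34,\ \tfrac34,\ \tfrac54]$. Thus $A_{21}'\ne A_{21}$ and $A'_{23}\ne0$ throughout a small neighborhood.

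At $\zeta=a$, the matrix $N'$ is singular by (7), and its first two rows are independent because $A'_{23}\ne0$. So there are real $g_1',g_2'$ such that $N_3'-\zeta(g_1'N_1'+g_2'N_2')$ vanishes at $\zeta=a$. This row has degree at most two, so it equals $(1-\zeta/a)([\,0\ 0\ 1\,]+\zeta A_3')$ for some constant row $A_3'$.

Therefore $N'$ has the form (6), with $A_1'=0$ and $a'=1/a$. By (7), $\det(I+\zeta A')=\det(I+\zeta A)$, so $A'$ has the same spectral radius as $A$. Setting $g_3'=a+g_3-a'$ leaves $\delta$ unchanged.

For every $\theta_0$ in a nonempty open set, the primed parameters thus give a point of $\Theta$ with the same $\Phi$ and a different $G_{21}$. ∎

### Proof of Theorem 2

Put $d=|\mathcal D|$. By Proposition 1, it suffices to prove identifiability from $T_{\mathcal{CX}}$.

(a) The derivation of (5) and of $\Delta\neq0$ did not use that $w_i$ is measured. By row $i$ of $(I-\Gamma)T=I$, the row $T_{i\bar{\mathcal X}}-X_{i\bar{\mathcal X}}$ is a combination of the rows $T_{k\bar{\mathcal X}}$ of the internal in-neighbors of $w_i$. By Lemma 1, it and the $d$ rows of $T_{\bar{\mathcal C}\bar{\mathcal X}}$ are dependent. Hence $T_{i\bar{\mathcal X}}$ may be replaced by $X_{i\bar{\mathcal X}}$ in (5). The latter is known, because no noise enters an unmeasured vertex in (1).

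(b) Joining the paths at $\mathcal D$ as before gives $d+1$ disjoint paths from $\{w_j\}\cup\bar{\mathcal X}$ to $\bar{\mathcal C}$, one starting at $w_j$. Reduce $\bar{\mathcal X}$ and $\bar{\mathcal C}$ to the endpoints of these paths, so that they have $d$ and $d+1$ elements. Column $i$ of $T(I-\Gamma)=I$ gives

$$
s-T_{\bar{\mathcal C}j}G_{ji}=\sum_{w_k\in\mathcal N_i^+\setminus\{w_j\}}T_{\bar{\mathcal C}k}G_{ki},\qquad
s\triangleq T_{\bar{\mathcal C}i}-I_{\bar{\mathcal C}i}-T_{\bar{\mathcal C}\mathcal K_i^+}G_{\mathcal K_i^+i}.
$$

By Lemma 1, the sum and the $d$ columns of $T_{\bar{\mathcal C}\bar{\mathcal X}}$ are dependent. Thus every model satisfies

$$
G_{ji}\det[\,T_{\bar{\mathcal C}j}\ \ T_{\bar{\mathcal C}\bar{\mathcal X}}\,]=\det[\,s\ \ T_{\bar{\mathcal C}\bar{\mathcal X}}\,]. \tag{8}
$$

Both determinants are determined by $T_{\mathcal{CX}}$ and known entries. The left one is generically nonzero by Lemma 2.

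(c) Only the term $T_{\bar{\mathcal C}i}$ of $s$ may now be unavailable. Lemma 1 gives $\det[\,T_{\bar{\mathcal C}i}\ \ T_{\bar{\mathcal C}\bar{\mathcal X}}\,]=0$, so this term can be dropped from (8). ∎
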